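# Polynomially Many Augmentations for Flow with Multipliers

Claude

*Autonomous unpublished manuscript*

### — A Pivot Rule for the Generalized Network Simplex Method —

**Abstract**

We study how many augmentations are needed to reach a minimum cost flow in a network with multipliers. The *Successive Shortest Path Algorithm* can need $2^{\Omega(\sqrt m)}$ of them on $m$ arcs, even with multipliers 1 and 2, unit capacities and costs 0 and 1. Our main result is that polynomially many suffice if they are chosen differently. For arbitrary rational data with a finite optimum, we give a pivot rule under which the primal generalized network simplex method reaches an optimal basis from any feasible basis in $O(mn^7)$ pivots, where $n$ is the number of nodes. The rule uses linear programming as a subroutine. It runs in polynomial time, and in strongly polynomial time for multipliers 1 and 2. With $k$ arbitrary side constraints, counted in $n$, it needs $2^{O(k)}mn^7$ pivots.

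## 1 Introduction

Consider a digraph in which every arc $a$ has a capacity $u_a$, possibly infinite, and a multiplier $\mu_a>0$. If $f_a$ units enter $a$, then $\mu_af_a$ units leave it. A (generalized) flow has to satisfy:

- Capacity constraints: $0\le f_a\le u_a$ for every arc $a$.
- Balance constraints: $\sum_{a \text{ leaves } v} f_a-\sum_{a\text{ enters } v}\mu_af_a=b_v$ for every node $v$.

For an $s$-$t$-flow we omit the constraints at $s$ and $t$ and set $b=0$. Its *value* is the net amount leaving $s$. Throughout, the data are rational and flows may be fractional. All these systems have the following form, with $k=0$.

**Definition 1** *A* flow polyhedron with $k$ side constraints *is a set*
$$P=\{f\in\mathbb R^m: Af=b,\ 0\le f\le u\},$$
*where $A$ has $n\ge1$ linearly independent rows and, outside $k$ of these rows, at most two nonzero entries in each column.*

Beygang, Engels, Krumke, Schrader and Zeck [1] study the multipliers 1 and 2 and adapt the Successive Shortest Path (SSP) algorithm, whose use for flows with gains goes back to Jewell [9]. They bound its number of augmentations for certain half-integral instances and leave the general case open.

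The same question arises for Dantzig's generalized network simplex method [5], whose augmentations follow the edges of $P$. For ordinary flows, Orlin [12] gave a polynomial primal pivot rule. With multipliers, there is a polynomial dual simplex algorithm for the problem without costs [8], and there is a polynomial bound for the special case of deterministic Markov decision processes [13]. Bounds in terms of subdeterminants [2] are exponential already for multipliers 1 and 2. We know of no earlier polynomial pivot rule for generalized minimum cost flow.

The problem itself can be solved in polynomial time by cancelling circuits [15], and in strongly polynomial time by an interior point method [4]. Short circuit walks are also known [3, 11]. None of these is confined to the edges of $P$. The closest earlier result is due to Kalai [10], who bounded the diameter of $P$ for $k=0$ by $(m-n)^{30.89\ldots}$ (see [3] for this form). Our counting builds on his idea that a small number of facets per dimension forces two vertices of a long path into a small common face.

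We show how to find such shortcuts in polynomial time, and how to make every step improving. For this we take them between the vertices of a parametric walk, as introduced by Gass and Saaty [7]. The walk may be exponentially long, but it can be searched by bisection. We also lower the exponent to 8.

Our rule looks ahead by solving linear programs. It therefore shows that a polynomial pivot rule exists, but it is not a faster way to compute an optimal flow. We do not settle whether a rule without such a subroutine can achieve a polynomial bound.

In Section 2 we show that the SSP algorithm has no pseudopolynomial bound for multipliers 1 and 2. Section 3 constructs the parametric walks, and Section 4 counts facets. Section 5 contains the algorithm and the main result, Theorem 2. In Section 6 we return to augmenting paths.

## 2 Exponentially many shortest paths

The SSP algorithm starts from the zero flow. It repeatedly augments along a residual $s$-$t$-path of least cost per unit leaving $s$.

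We first recall a version of Zadeh's example [16]. The ordinary network $Z_r$ has nodes $s,t,a_0,\dots,a_r,b_0,\dots,b_r$. The arcs $(s,a_i)$ and $(b_i,t)$ have cost 0 and capacity $\alpha_i$, where $\alpha_0=1$ and $\alpha_i=2^{i-1}$ for $i\ge1$. There are uncapacitated arcs $(a_0,b_0)$ of cost 1 and $(a_i,b_j)$, $i\ne j$, of cost $2^{\max\{i,j\}}$.

Let $\varphi_r(\theta)$ be the maximum of $\theta\cdot\text{value}-\text{cost}$ in $Z_r$, and write $y^+=\max\{y,0\}$. A flow in $Z_r$ consists of a flow of some value $\nu$ in $Z_{r-1}$, at most $2^{r-1}-\nu$ units through $a_r$, and at most as many through $b_r$. Hence
$$\varphi_r(\theta)=\varphi_{r-1}\big(\theta-2(\theta-2^r)^+\big)+2^r(\theta-2^r)^+ .$$
Since $\varphi_0(\theta)=(\theta-1)^+$ and $y^+=y+(-y)^+$, induction gives
$$\varphi_r(\theta)=\sum_{j=1}^{2^r}\big(\theta-(2j-1)\big)^+ . \tag{1}$$

We now replace the large numbers by multipliers. Let $r\ge1$, $H=2r+1$ and $\ell_i=H-\log_2\alpha_i\ge r+2$. In the network $N_r$, every node except $t$ has a *level*. Arcs from one level to the next have multiplier 2. Arcs within a level and arcs into $t$ have multiplier 1. All capacities are 1, and costs are 0 unless stated otherwise.

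- The nodes $s$ and $a_i$ have level 0, and there are arcs $(s,a_i)$. The nodes $b_i$ have level $r+1$.
- A *pipe of type $i$* is a path of new nodes on the levels $0,\dots,r+1$, whose arc leaving level $i$ has cost 1. A pipe of type 0 leads from $a_0$ to $b_0$. For each $i\ge1$, one pipe of type $i$ leads from $a_i$ to all of $b_0,\dots,b_{i-1}$, and another leads from all of $a_0,\dots,a_{i-1}$ to $b_i$. Pipes are attached by arcs within a level.
- From $b_i$, a path of new nodes continues to level $\ell_i$. Its last node has an arc to $t$.
- From $a_i$, a path of new nodes runs through the levels $1,\dots,\ell_i$. Each of these nodes has an arc to $t$. We call this part the *drain* of $a_i$.

**Theorem 1** *The network $N_r$ is acyclic and has $O(r^2)$ arcs, multipliers 1 and 2, unit capacities, and costs 0 and 1. However ties are broken, the SSP algorithm needs at least $2^r$ augmentations to reach a maximum flow.*

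**Proof**
Give flow $f_a$ on an arc with tail on level $\ell$ the *weight* $2^{H-\ell}f_a$. The weights form an ordinary flow. In this flow, such an arc has capacity $2^{H-\ell}$, and a pipe of type $i$ has cost $2^{i-H}$ per unit.

The path from $b_i$ to $t$ admits weight $\alpha_i$. Thus at most $2^r$ passes through all pipes together, and the capacities of the pipes and their attaching arcs are redundant. The drain of $a_i$ admits weight $\sum_{\ell=1}^{\ell_i}2^{H-\ell}=2^H-\alpha_i$.

For $\theta>0$, a flow maximizing $\theta\cdot\text{value}-\text{cost}$ fills every drain. Otherwise we could divert flow from a pipe into the drain or, if $a_i$ feeds no pipe, increase the flow on $(s,a_i)$. This leaves capacity $\alpha_i$ on $(s,a_i)$, so the maximum equals
$$2^{-H}\Big(\theta\sum_i(2^H-\alpha_i)+\varphi_r(\theta)\Big).$$
By (1), the minimum cost as a function of the value has linear pieces with the $2^r$ slopes $1,3,\dots,2^{r+1}-1$.

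In terms of weights, the algorithm is the ordinary SSP algorithm. Its flows therefore have minimum cost for their value, and each augmentation stays within one piece.

□

Only $r+1$ units leave $s$ and $O(r^2)$ units enter $t$. So the number of augmentations is not polynomially bounded in the network size, excesses and demands.

## 3 Parametric walks

Let $P$ be as in Definition 1. By scaling we may assume that $A$, $b$ and the finite entries of $u$ are integral.

A *basis* is a partition $(B,L,U)$ of the columns with $A_B$ nonsingular and $u$ finite on $U$. Its basic solution has $f_L=0$ and $f_U=u_U$. The basis is *feasible* if this solution lies in $P$. For $a\notin B$, the *edge direction* of $a$ is the vector $h\in\ker A$ supported on $B\cup\{a\}$, with $h_a=1$ if $a\in L$ and $h_a=-1$ if $a\in U$.

A feasible basis is *$c$-optimal* if $ch\ge0$ for all its edge directions. A *$c$-pivot* chooses an edge direction with $ch<0$ and follows it until a bound blocks the move. The blocking variable becomes nonbasic at that bound. It may be $a$ itself, and the step may have length zero.

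We work with two objectives. Let $c$ be bounded below on $P$, and let a $g$-optimal *starting basis* $(B_0,L_0,U_0)$ be given. For $g=0$ this is any feasible basis. Number the columns so that $B_0=\{1,\dots,n\}$.

Let $\Delta$ be an integer upper bound on the absolute values of the subdeterminants of $A$, obtained from Hadamard's inequality. Call a nonzero integral $h\in\ker A$ *short* if $\|h\|_\infty\le\Delta$. By Cramer's rule, every edge direction and every extreme ray of $P$ has a short positive multiple. Call a number or vector *small* if its encoding length is polynomial in that of $A$. We use two known results.

- **Frank and Tardos [6].** Given $w\in\mathbb Q^m$ and an integer $N\ge2$, one can find an integral $\bar w$ of encoding length polynomial in $m$ and $\log N$ such that $\bar wh$ and $wh$ have the same sign for all integral $h$ with $\|h\|_1<N$. The number of arithmetic operations is polynomial in $m$ and $\log N$.
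- **Tardos [14].** A linear program can be solved with a number of arithmetic operations polynomial in the encoding length of its constraint matrix.

In both algorithms, all intermediate numbers have length polynomial in the input. We prepare the instance in three steps.

**Small objectives.** Using [6], replace $c$ and $g$ by small integral vectors with the same signs on all short vectors. This preserves boundedness and the signs of $ch$ and $gh$ for all edge directions $h$.

**Perturbed bounds.** Let $R\ge1$, and consider a nonzero integer polynomial whose nonconstant coefficients have absolute value at most $R$. At $1/(2R+1)$ it has the sign of its nonzero coefficient of lowest order. We use this fact twice.

Put $\varepsilon=1/(2\Delta+1)$, and let $Q$ arise from $P$ by changing the bounds to
$$-\varepsilon^a\le f_a\le u_a+\varepsilon^a\qquad(a=1,\dots,m).$$
For any basis, the slack of a basic variable $a$ at a finite bound has the form
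$$\sigma+\varepsilon^a+\sum_{j\notin B}\beta_j\varepsilon^j,$$
where $\sigma$ is its slack in $P$. After multiplication by $|\det A_B|$, the fact applies with $R=\Delta$. We obtain:

- No such slack is zero, so $Q$ is a simple polyhedron.
- Every feasible basis of $Q$ is feasible for $P$.
- The starting basis is feasible for $Q$, because there $a\le n<j$.

Edge directions do not depend on the bounds. Thus every bounded edge of $Q$ along which $c$ decreases gives a $c$-pivot in $P$.

**Perturbed second objective.** Put $R=2\|c\|_1\Delta^2+\Delta$ and $\delta=1/(2R+1)$. Define
$$g'h=gh+\sum_{a\in L_0}\delta^ah_a-\sum_{a\in U_0}\delta^ah_a .$$
A nonzero vector in $\ker A$ has a nonzero entry outside $B_0$. Hence for every nonzero integral $h\in\ker A$ with $\|h\|_\infty\le R$,
$$g'h\ne0,\qquad\text{and}\qquad g'h>0\ \Rightarrow\ gh\ge0. \tag{2}$$
Also $g'h>0$ for all edge directions of the starting basis. In particular, $g'$ is bounded below on $Q$.

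Call the numbers $-ch/g'h$, for short $h$, *critical*. Their numerators and denominators are bounded in absolute value by a small integer $M$, which we can compute from $c$, $g'$ and $\Delta$. Let $q$ be minimal with $2^q>2M^2$, and let
$$\theta_0>\theta_1>\dots>\theta_J$$
be the odd multiples of $2^{-q}$ in $(0,M+1)$. None of them is critical. Distinct critical numbers differ by at least $1/M^2$, so at most one lies between two consecutive $\theta_j$. The integer $J$ is small, although it may be exponentially large.

The objective $c+\theta_jg'$ is bounded below on $Q$ and is constant on no edge. It therefore has a unique minimizer on every nonempty face $F$ of $Q$, and this minimizer is a vertex.

**Definition 2** *Let $v_F(j)$ be the minimizer of $c+\theta_jg'$ on $F$. The sequence $v_F(0),\dots,v_F(J)$ is the* walk *of $F$.*

Each single term can be computed by one linear program.

**Lemma 1** *For every nonempty face $F$ of $Q$:*

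1. *The vertices $v_F(j)$ and $v_F(j+1)$ are equal or adjacent.*
2. *If $i<j$ and $v_F(i)\ne v_F(j)$, then $c$ strictly decreases and $g'$ strictly increases from $v_F(i)$ to $v_F(j)$.*
3. *If a face $G\subseteq F$ contains $v_F(j)$, then $v_G(j)=v_F(j)$.*
4. *The vertex $v_Q(0)$ belongs to the starting basis. Every edge direction $h$ at $v_Q(J)$ satisfies either $ch>0$, or $ch=0$ and $gh\ge0$.*

**Proof**

1. Optimality of a vertex depends only on the signs of the objective on its edge directions. So if the two vertices differ, there is exactly one critical $\theta\in(\theta_{j+1},\theta_j)$, and both minimize $c+\theta g'$ on $F$.

   Suppose that the face of these minimizers has dimension at least 2. It then has linearly independent short directions $h,h'$. By (2), $ch=-\theta g'h\ne0$. Thus $h''=(ch)h'-(ch')h$ is a nonzero integral kernel vector with $\|h''\|_\infty\le R$. Both $c$ and $c+\theta g'$ vanish on $h''$. Hence $g'h''=0$, contradicting (2).

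2. Put $h=v_F(j)-v_F(i)$. Uniqueness of the minimizers gives $ch+\theta_ig'h>0>ch+\theta_jg'h$. As $\theta_i>\theta_j>0$, we get $g'h>0$ and then $ch<0$.

3. A minimizer on $F$ that lies in $G$ is a minimizer on $G$.

4. The number $\theta_0$ exceeds all critical numbers. So $c+\theta_0g'$ has the sign of $g'$ on short vectors, and the starting basis is optimal for it.

   The number $\theta_J$ is below all positive critical numbers. So $(c+\theta_Jg')h$ has the sign of $ch$ if $ch\neq0$, and the sign of $g'h$ otherwise. Now apply (2).

□

Parts 2 and 3 make shortcuts possible. If two vertices of a walk lie in a smaller face, they also lie on the walk of that face, in the same order. An improving path inside the smaller face therefore leads from the first vertex exactly to the second.

## 4 Faces of flow polyhedra

For vertices $v,w$ of $Q$, let $D(v,w)$ be the dimension of the smallest face containing both. Since $Q$ is simple, every vertex of a $d$-dimensional face $F$ lies on exactly $d$ facets of $F$. For $v,w\in F$ we have
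$$D(v,w)=d-\#\{\text{facets of }F\text{ containing }v\text{ and }w\}. \tag{3}$$

The next lemma is the only place where we use the network structure.

**Lemma 2** *A $d$-dimensional face $F$ of $Q$ has at most $6(d+k)$ facets, and at most $2(d+n)$ facets.*

**Proof**
Let $E$ be the set of variables that are not constant on $F$. At a relative interior point of $F$, they all lie strictly between their bounds. The directions of $F$ therefore form the space $\ker A_E$. Every facet is given by a bound on a variable in $E$. Since $d\ge|E|-n$, the second claim follows.

Delete the $k$ side constraints from $A_E$. The kernel $W$ of the resulting matrix has dimension at most $d+k$, and no coordinate vanishes identically on $W$. Call two coordinates equivalent if they are proportional on $W$. An equivalence class defines at most two facets of $F$, one where its linear function is smallest and one where it is largest. We show that there are at most $3\dim W$ classes.

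Delete all zero rows. No row has exactly one nonzero entry, as that coordinate would vanish on $W$. A row with exactly two nonzero entries says $h_{a'}=\lambda h_a$ with $\lambda\ne0$. Add $\lambda$ times column $a'$ to column $a$, and delete column $a'$ and this row. The new column still has at most two nonzero entries. The dimension of the kernel and the number of classes are unchanged, and still no coordinate vanishes on the kernel.

Repeat these operations as long as possible. We end with $n'$ rows, each having at least three nonzero entries, and $m'$ columns, each having at most two. Hence $3n'\le2m'$ and $\dim W\ge m'-n'\ge m'/3$. There are at most $m'$ classes.

□

Put $d_0=\max\{2,52k\}$. The following averaging argument is of the kind used for Plotkin's bound on codes.

**Lemma 3** *Let $F$ be a face of dimension $d\ge d_0$, and let $T=d^8$. There are no vertices $w_0,\dots,w_{T-1}$ of $F$ with*
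$$D(w_i,w_j)^8\ge|i-j|\qquad\text{for all }i,j. \tag{4}$$

**Proof**
Suppose there are. Let $\bar D$ be the average of $D(w_i,w_j)$ over all $T^2$ ordered pairs. For a facet $G$ of $F$, let $p_G$ be the fraction of indices $i$ with $w_i\in G$. Then $\sum_Gp_G=d$. By (3), the Cauchy–Schwarz inequality and Lemma 2,
$$\bar D=d-\sum_Gp_G^2\ \le\ d-\frac{d^2}{6(d+k)}\ \le\ \frac{5d+k}{6}.$$

For a lower bound, choose $X,Y$ independently and uniformly from $[0,T)$, and put $i=\lfloor X\rfloor$, $j=\lfloor Y\rfloor$. Given distinct $i$ and $j$, the mean of $|X-Y|$ is $|i-j|$. By concavity and (4), the conditional mean of $|X-Y|^{1/8}$ is then at most $D(w_i,w_j)$. The event $i=j$ has probability $1/T$, and in that event $|X-Y|\le1$. Hence
$$\bar D+\frac1T\ \ge\ \mathbb E\,|X-Y|^{1/8}=d\int_0^12(1-y)\,y^{1/8}\,dy=\frac{128}{153}\,d .$$

Since $\frac{128}{153}-\frac56=\frac1{306}$, the two bounds give $(d-51k)\,d^8\le306$. For $k=0$ the left side is at least $2^9$, and for $k\ge1$ it is at least $52^8$. This is a contradiction.

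□

## 5 Shortcut Algorithm

Fix a face $F$ and indices $i\le j$. A *chain* from $i$ to $j$ is a sequence $i=i_0\le i_1\le\dots\le i_r=j$. Its *length* is
$$\sum_{l=1}^rD\big(v_F(i_{l-1}),v_F(i_l)\big)^8 .$$

To find a chain of small length, we use bisection. Suppose that some property holds at an index $p$ and fails at a larger index $p'$. Test a middle index, and keep a half in which the property holds at the left end and fails at the right end. After $O(\log J)$ tests, we have two consecutive indices of this kind. The property need not be monotone.

**Algorithm 1** Chain$(F,i,j)$

```
t = 0;  p_0 = i;  w_0 = v_F(i);  C_0 = (i)
loop
   call an index p "covered by s" if 0 <= s <= t and D(w_s, v_F(p))^8 <= t - s
   if j is covered by some s then return C_s followed by j
   by bisection, find p with p_t <= p < j such that
        p is covered by some s, and p + 1 is not covered
   C_{t+1} = C_s followed by p and p + 1
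   p_{t+1} = p + 1;  w_{t+1} = v_F(p + 1);  t = t + 1
end loop
```

**Lemma 4** *If $F$ has dimension $d\ge d_0$, then Algorithm 1 returns a chain from $i$ to $j$ of length less than $d^8$. It solves $O(d^8\log J)$ linear programs.*

**Proof**
We verify two invariants.

1. Each $C_s$ is a chain from $i$ to $p_s$ of length at most $s$.
2. The vertices $w_0,\dots,w_t$ satisfy (4).

Both hold for $t=0$. The index $p_t$ is always covered by $t$. So if $j$ is not covered, then $p_t<j$ and bisection applies.

The sequence $C_{t+1}$ is a chain, since $p_s\le p_t\le p$. By Lemma 1(1), its length is at most $s+(t-s)+1=t+1$. Since $p+1$ is not covered and $D$ is integral, we have $D(w_s,w_{t+1})^8\ge t+1-s$ for every $s\le t$. Thus both invariants persist.

By Lemma 3, the algorithm stops with $t<d^8$. The returned chain has length at most $s+(t-s)=t$.

□

Every link of this chain lies in a face of dimension less than $d$, so we can recurse.

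**Algorithm 2** Connect$(G,i,j)$

```
x = v_G(i);  z = v_G(j)
F = smallest face containing x and z;  d = dim F
if d = 0 then return
if d < d_0 then
   output the edges of the walk of F from x to z
else
   (i_0, ..., i_r) = Chain(F, i, j)
   for l = 1, ..., r do Connect(F, i_{l-1}, i_l)
end if
```

The face $F$ is obtained by freezing every variable that is at the same bound in $x$ and $z$. If $d<d_0$, each next edge is found by bisection, with the property that $v_F(p)$ equals the current vertex.

**Lemma 5** *Algorithm 2 outputs a path from $x$ to $z$ with at most $2^{318k}D(x,z)^8$ edges. Along every edge, $c$ strictly decreases and $g'$ strictly increases. The number of linear programs solved is at most $2^{318k}$ times a polynomial in $m$ and $\log J$.*

**Proof**
By Lemma 1(3), we have $v_F(i)=x$ and $v_F(j)=z$. So the paths from the recursive calls join up to a path from $x$ to $z$. Each edge that is output follows the walk of some face, and Lemma 1(2) gives the claims on $c$ and $g'$.

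Call an invocation with $0<d<d_0$ *final*. By Lemma 4 and induction on $d$, there are at most $D(x,z)^8$ final invocations. For $k=0$, each has $d=1$ and outputs one edge. For $k\ge1$, Lemma 2 shows that its face has at most $318k$ facets, and hence at most $2^{318k}$ vertices. As $c$ decreases, the walk never returns to a vertex it has left.

The recursion has depth at most $m$, and every invocation with $d>0$ leads to a final one. There are thus polynomially many invocations, and the last claim follows from Lemma 4.

□

**Theorem 2** *Let $P$ be a flow polyhedron with $k$ side constraints, let $c$ be bounded below on $P$, and let a $g$-optimal basis be given. Then there is a sequence of at most*
$$2^{318k}\cdot\min\{(m-n)^8,\ 2\cdot3^8\,mn^7\}$$
*$c$-pivots from this basis to a $c$-optimal basis. Along the sequence $g$ never decreases, and the final solution minimizes $g$ among the minimizers of $c$.*

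*The sequence can be computed with $2^{318k}$ times a number of arithmetic operations polynomial in the encoding length of $A$. All intermediate numbers have length polynomial in the input.*

**Proof**
Prepare the instance as in Section 3 and run Connect$(Q,0,J)$. We have $\dim Q=m-n$, so Lemma 5 gives the first bound. Each edge gives a $c$-pivot in $P$, and by (2) it does not decrease $g$.

By Lemma 1(4), the sequence begins at the given basis and ends at a $c$-optimal one. Every point of $P$ is the final solution plus a nonnegative combination of the final edge directions. For a minimizer of $c$, only directions with $ch=0$ occur, and these have $gh\ge0$. So the final solution minimizes $g$ among the minimizers of $c$.

For the second bound, we split the walk before calling Connect. Let $x=v_F(i)$ and $z=v_F(j)$, where $F$ is the smallest face containing both, and suppose that $d=\dim F>3n$. By (3) and Lemma 1(1), the number $D(x,v_F(p))$ goes from 0 to $d$ in steps of absolute value at most one. Bisection therefore finds $w=v_F(p)$, $i\le p\le j$, with
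$$D(x,w)=\lfloor d/2\rfloor+n .$$

The vertices $x$ and $z$ share no facet of $F$. By Lemma 2, at most $2n$ facets of $F$ contain neither of them. Exactly $D(x,w)$ facets contain $w$ but not $x$, so at least $D(x,w)-2n$ contain both $w$ and $z$. Hence
$$D(w,z)\le d+2n-D(x,w)=\lceil d/2\rceil+n .$$

For each of the two parts, the quantity $D-2n$ is now at most $\lceil(d-2n)/2\rceil$. We repeat the splitting, each time in the smallest face containing the two ends, until $D\le3n$. This takes at most $\lceil\log_2(m/n)\rceil$ rounds and leaves at most $2m/n$ parts. By Lemma 5, Connect needs at most $2^{318k}(3n)^8$ edges for each part.

Finally, $\log J$ is polynomial in the encoding length of $A$. Every linear program that we solve consists of the equations $Af=b$ and bounds on the variables. The running time thus follows from Lemma 5 and [6, 14].

□

## 6 Augmenting paths and the simplex method

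We now take $k=0$. The choice $g=0$ allows any feasible starting basis.

**Corollary 1** *For every generalized minimum cost flow problem with rational data and a finite optimum, the primal simplex method can reach an optimal basis from any feasible basis in $O(mn^7)$ pivots, degenerate pivots included. The pivots can be computed in polynomial time. If all multipliers are 1 or 2, they can be computed in strongly polynomial time.*

Pivots of positive length follow edges of $P$, and every vertex is the unique minimizer of some objective. So $(m-n)^8$ also bounds the diameter of a flow polyhedron without side constraints.

The second objective gives the counterpart to Theorem 1.

**Corollary 2** *Consider a network with $n$ nodes, $m$ arcs, rational data, nonnegative costs and finite maximum $s$-$t$-flow value. One can compute in polynomial time a sequence of $O(mn^7)$ augmentations from the zero flow to a maximum flow of minimum cost. Each augmentation follows an edge of the flow polyhedron, strictly increases the value, and does not decrease the cost.*

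**Proof**
Remove dependent balance equations. If no equation remains, we simply saturate, one at a time, the arcs that contribute positively to the value.

Otherwise let $c$ be the negative of the value and $g$ the cost. Since $g\ge0$, the polyhedron $\{y:A^Ty\le g\}$ contains 0. As $A$ has full row rank, linear algebra gives a vertex of it, together with a nonsingular set $B$ of tight columns. With $U=\emptyset$, this is a $g$-optimal basis whose basic solution is the zero flow. Apply Theorem 2 and omit the pivots of length zero.

□

By the usual description of the circuits of a generalized network (see [15]), each of these augmentations uses a residual path from $s$ that ends at $t$, returns to $s$, or runs into a cycle whose multipliers have product different from 1. The paths are in general not shortest in the whole residual network. By Theorem 1 this cannot be avoided, even for multipliers 1 and 2.

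## References

[1] K. Beygang, B. Engels, S. Krumke, R. Schrader, C. Zeck, "Integer Flow with Multipliers: The Special Case of Multipliers 1 and 2." Manuscript, 2009.

[2] D. Dadush, N. Hähnle, "On the shadow simplex method for curved polyhedra." Discrete & Computational Geometry 56, 882–909, 2016.

[3] D. Dadush, S. Kober, Z.K. Koh, "On circuit diameter and straight line complexity." arXiv:2602.05699, 2026.

[4] D. Dadush, Z.K. Koh, B. Natura, N. Olver, L.A. Végh, "A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column." Proceedings of STOC, 2024.

[5] G.B. Dantzig, "Linear Programming and Extensions." Princeton University Press, 1963.

[6] A. Frank, É. Tardos, "An application of simultaneous diophantine approximation in combinatorial optimization." Combinatorica 7, 49–65, 1987.

[7] S. Gass, T. Saaty, "The computational algorithm for the parametric objective function." Naval Research Logistics Quarterly 2, 39–45, 1955.

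[8] D. Goldfarb, Z. Jin, Y. Lin, "A polynomial dual simplex algorithm for the generalized circulation problem." Mathematical Programming 91, 271–288, 2002.

[9] W.S. Jewell, "Optimal flow through networks with gains." Operations Research 10, 476–499, 1962.

[10] G. Kalai, "Upper bounds for the diameter and height of graphs of convex polyhedra." Discrete & Computational Geometry 8, 363–372, 1992.

[11] B. Natura, "Circuit diameter of polyhedra is strongly polynomial." arXiv:2602.06958, 2026.

[12] J.B. Orlin, "A polynomial time primal network simplex algorithm for minimum cost flows." Mathematical Programming 78, 109–129, 1997.

[13] I. Post, Y. Ye, "The simplex method is strongly polynomial for deterministic Markov decision processes." Mathematics of Operations Research 40, 859–868, 2015.

[14] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs." Operations Research 34, 250–256, 1986.

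[15] K.D. Wayne, "A polynomial combinatorial algorithm for generalized minimum cost flow." Mathematics of Operations Research 27, 445–459, 2002.

[16] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms." Mathematical Programming 5, 255–266, 1973.
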